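# What a boundary costs in density estimation, with and without reflection

Claude

*Autonomous unpublished manuscript*

**Abstract** Boundary-corrected kernel estimators converge at the same rate at all points of the half-axis, so the cost of the boundary lies in the constant. We study this constant for the mean squared error in estimating the $m$th derivative of a bounded density with a bounded derivative of integer order $s>m$, both bounds being known. The lower bounds assume that the class contains a density equal to its upper bound near zero. We give an explicit function of the distance to the boundary that describes the large-sample minimax risk up to a factor which, for fixed $m$, is $1+O(\log s/s)$ as $s\to\infty$. One linear estimator with a constant bandwidth attains it at all distances. For $m=0$ we find the limiting shape of this function and extend the result to the corners of $[0,\infty)^d$. We then take up a question of Mynbaev and Martins-Filho on the optimal parameters of Hestenes' reflection. For even kernels satisfying a moment condition and bandwidths of the optimal order, the best constant in the maximal risk is the square of the minimax constant, up to absolute constants and powers of $m+1$. Explicit reflection parameters attain it.

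**Keywords** Nonparametric density estimation · Boundary effects · Hestenes' extension · Minimax risk · Butterworth polynomials

## 1 Introduction

Let $\{X_i\}_{i=1}^n$ be an independent and identically distributed sample from a density $f$. Suppose $f$ is defined on $\mathbb R$ and has a bounded derivative of order $s$. A kernel of order $s$ and a bandwidth $h$ then give an estimator of $f^{(m)}(x)$, $0\le m<s$, with bias $O(h^{s-m})$ and variance $O(1/(nh^{2m+1}))$. On $[0,\infty)$ this estimator fails near zero. Remedies include reflection (Schuster 1985), boundary kernels (Jones 1993) and local polynomials (Cheng et al. 1997; Cattaneo et al. 2020).

Mynbaev and Martins-Filho (2018) apply an unmodified kernel to the extension $\sum_jk_jf(-w_jx)$, $x<0$, of Hestenes (1941). Their Theorems 1–3 show that both orders then hold at every $x\ge0$. They note that the boundary still affects the constants, and they ask whether the parameters of the extension can be chosen optimally.

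Rates are now known even on complicated domains (Bertin et al. 2019, 2025; Bertin and Klutchnikoff 2026). Less is known about constants. Optimal kernels are available when only the Taylor remainder at the point of estimation is restricted (Sacks and Ylvisaker 1981; Cheng et al. 1997). When $f^{(s)}$ is bounded everywhere, the theory of Donoho and Liu (1991) reduces the question to an extremal problem. We know of explicit solutions only for $s\le2$. For $s=2$ they are due to Zhao (1997) and Leonov (1999) at interior points and to Gao (2018) at the endpoint. Young (2026) obtains an exact constant in regression with smoothness at most two as the dimension grows.

In this paper we replace the order bounds of Mynbaev and Martins-Filho by upper and lower bounds with explicit dependence on $s$ and $x$. Throughout, $s$ is an integer and the bounds on $f$ and $f^{(s)}$ are known. The lower bounds are asymptotic in $n$ and require that the class contain a density equal to its upper bound near zero. There are three groups of results.

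1. We determine the minimax risk over all estimators at every distance from the boundary. For fixed $m$, the upper and lower bounds differ by a factor $1+O(\log s/s)$. For $m=0$ we describe the boundary layer as $s\to\infty$.
2. We find reflection parameters that solve a natural extremal problem exactly for each $s$. With these parameters the maximal risk has a constant of order $s^{4m+2}$ for fixed $m$, whereas the minimax constant has order $s^{2m+1}$. We prove that the square cannot be avoided by any choice of parameters, any even kernel satisfying a moment condition, or any bandwidth of the optimal order. The bounds are uniform in $s$ and $m$, up to powers of $m+1$.
3. For $m=0$, the bounds in item 1 extend to $[0,\infty)^d$, including its edges and corners.

Several ingredients are known. The kernel of our first estimator is the Green function of the smoothing spline (Silverman 1984; Messer and Goldstein 1993). The spline is minimax among linear estimators when the $L_2$ norm of $f^{(s)}$ is restricted (Li 1982). The form in which we write its kernel is an instance of Hadamard's variational formula. The interior and endpoint values of our risk function are the constants of Taikov (1968) and Kalyabin (2004). The reduction to one-parameter subfamilies follows Donoho and Liu (1991).

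For reflection, Epstein et al. (2022) minimize $\sum|k_j|$ over nodes in a fixed interval, and Kalyabin (2002) studies extension operators of least Sobolev norm. Our choice of nodes uses Bernstein's method for weighted Chebyshev problems (see Achieser 1956). We have not found a lower bound for the risk of reflection estimators in the literature.

Section 2 treats the minimax risk on $[0,\infty)$, Sect. 3 treats reflection, and Sect. 4 treats several variables. Section 5 concludes. The proofs are in the Appendix.

## 2 Estimation of densities defined on $[0,\infty)$

Fix integers $0\le m<s$ and numbers $L,M>0$. Let $\mathcal F$ be the set of densities $f\le M$ on $[0,\infty)$ such that $f^{(s-1)}$ is Lipschitz with constant $L$. Put

$$h_n=\Big(\frac{M}{nL^2}\Big)^{1/(2s+1)},\qquad r_n=\frac{M}{nh_n^{2m+1}}=L^2h_n^{2s-2m},\qquad \rho=\frac{2m+1}{2s+1}.$$

The minimax risk at $x$ is

$$R_n(x)=\inf_{\tilde f}\sup_{f\in\mathcal F}E\big(\tilde f-f^{(m)}(x)\big)^2,$$

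where the infimum is over all estimators. We write $\|\cdot\|_q$ for the $L_q$ norm on the domain of the function concerned.

The Butterworth polynomial of degree $k$ is

$$B_k(p)=\prod_{j=1}^k\big(p+e^{i\pi(2j-1-k)/(2k)}\big).$$

It has positive coefficients, its zeros have negative real parts, and $|B_k(i\nu)|^2=1+\nu^{2k}$ for real $\nu$. Write $B(p)=B_s(p)=\prod_{j=1}^s(p+p_j)$ and define the real functions

$$K(t)=\frac1{2s}\sum_{j=1}^sp_je^{-p_j|t|}\quad(t\in\mathbb R),\qquad b(t)=\sum_{j=1}^s\frac{e^{-p_jt}}{B'(-p_j)},\quad \phi(t)=-b^{(s)}(t)\quad(t\ge0).\tag{1}$$

For $\xi,t\ge0$ let

$$G(\xi,t)=K(\xi-t)+\int_0^\infty\phi(\xi+r)\phi(t+r)\,dr,\qquad \psi_\xi(t)=\frac{\partial^m}{\partial\xi^m}G(\xi,t).$$

We estimate $f$ and its derivatives by

$$\hat f(x)=\frac1{nh}\sum_{i=1}^nG\Big(\frac xh,\frac{X_i}h\Big),\qquad \hat f^{(m)}(x)=\frac1{nh^{m+1}}\sum_{i=1}^n\psi_{x/h}\Big(\frac{X_i}h\Big).\tag{2}$$

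For $s=1$ this is Schuster's estimator with the Laplace kernel. The risk will be expressed through the decreasing function

$$A_m(\xi)=\frac1{2s\sin\frac{(2m+1)\pi}{2s}}+\int_\xi^\infty\phi^{(m)}(t)^2\,dt.\tag{3}$$

Lemma 1 in the Appendix shows that $A_m(\xi)$ is the least constant $A$ such that $v^{(m)}(\xi)^2\le A(\|v\|_2^2+\|v^{(s)}\|_2^2)$ for all $v\in W_2^s(0,\infty)$. Kalyabin (2004) proved that for $\xi=0$ this constant equals $\prod_{j=1}^m\cot^2\frac{\pi j}{2s}\big/\sin\frac{(2m+1)\pi}{2s}$. Hence

$$\frac{A_m(0)}{A_m(\infty)}=P:=2s\prod_{j=1}^m\cot^2\frac{\pi j}{2s}.\tag{4}$$

For fixed $m$, $P\sim\pi(2s/\pi)^{2m+1}/(m!)^2$ as $s\to\infty$.

**Theorem 1** *Let $f\in\mathcal F$, $x\ge0$ and $n\ge1$.*

(1) *For every $h>0$,*

$$E\hat f^{(m)}(x)-f^{(m)}(x)=-h^{s-m}\int_0^\infty\psi^{(s)}_{x/h}(t)f^{(s)}(ht)\,dt,\qquad V\big(\hat f^{(m)}(x)\big)\le\frac{MA_m(x/h)}{nh^{2m+1}}.$$

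(2) *If $h=(10s^5)^{-1/(2s+1)}h_n$, then*

$$E\big(\hat f^{(m)}(x)-f^{(m)}(x)\big)^2\le\frac{s+1}s\,(10s^5)^{\rho}\,A_m(x/h_n)\,r_n.\tag{5}$$

The bandwidth in part (2) depends neither on $x$ nor on $m$. For lower bounds, the restriction $f\le M$ must be active near the boundary.

**Assumption 1** For some $\delta>0$, the class $\mathcal F$ contains a density equal to $M$ on $[0,\delta]$.

This holds if $M\delta<1$ and $L$ is large enough, given $s$, $M$ and $\delta$.

**Theorem 2** *Under Assumption 1,*

$$\liminf_{n\to\infty}\ \inf_{0\le x\le\delta/2}\ \frac{R_n(x)}{A_m(x/h_n)\,r_n}\ \ge\ \frac s{s+1}\,(10s^2)^{-\rho}.\tag{6}$$

*Remark 1* The factors in (5) and (6) do not involve $L$, $M$, $\delta$ or $x$. Both tend to one when $(m+1)\log s/s\to0$. Thus, if first $n\to\infty$ and then $s\to\infty$, the estimator (2) is asymptotically minimax uniformly on $[0,\delta/2]$, and the minimax risk is $A_m(x/h_n)r_n$. In particular, the endpoint multiplies the interior risk by $P(1+o(1))$.

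*Remark 2* The estimator (2) is also an ordinary kernel estimator applied to an extension. Let $\hat q$ be the Taylor polynomial of $\hat f$ at zero of degree $s-1$, and continue $\hat f$ to the left by $\hat q$. By the symmetry of $G$ and (14) below, the continued function almost surely solves

$$\hat f+(-1)^sh^{2s}\hat f^{(2s)}=\hat q\,1_{(-\infty,0)}+n^{-1}\textstyle\sum_i\delta_{X_i}.$$

Convolving with $K(\cdot/h)/h$ gives

$$\hat f(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)+\frac1h\int_{-\infty}^0K\Big(\frac{x-y}h\Big)\hat q(y)\,dy.$$

*Remark 3* The usual local polynomial estimator does not attain the bound. Take $m=0$, $x=0$, degree $s-1$ and uniform weights on $[0,\lambda h_n]$. Expansion in Legendre polynomials shows that its kernel $T$ satisfies $\|T\|_2^2=s^2/\lambda$ and $|\int T(t)t^s\,dt|/s!=\lambda^ss!/(2s)!$. By Lemma 3, under Assumption 1 its maximal risk divided by $r_n$ is asymptotically at least $s^2/\lambda+(\lambda^ss!/(2s)!)^2$. For large $s$ this is at least $(e/4+o(1))s$, whatever $\lambda$ is. The minimax value is $(2/\pi+o(1))s$, which is smaller.

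The next result gives the shape of the boundary layer. It has two scales, $x\asymp h_n/s$ and $x\asymp sh_n$.

**Theorem 3** *Let $m=0$ and $s\to\infty$.*

(1) *Put $a=A_0(0)=1/\sin\frac\pi{2s}$. For $u\ge0$,*

$$A_0(u/a)/a\to J_0^2(2\sqrt u)+J_1^2(2\sqrt u),$$

*where $J_0$ and $J_1$ are Bessel functions.*

(2) *For $\tau>0$, $A_0(s\tau)/A_0(\infty)\to\Omega(\tau)$, where $\Omega=\Omega(\tau)$ is the unique solution in $(1,\infty)$ of*

$$\frac1{\pi\Omega}\log\frac{\Omega+1}{\Omega-1}=\tau.$$

## 3 The best reflection estimator

Let $w_1,\dots,w_N$ be distinct positive numbers, $k_1,\dots,k_N$ nonzero real numbers and $K_0$ a kernel. The estimator of Mynbaev and Martins-Filho is

$$\hat f_H^{(m)}(x)=\frac1{nh^{m+1}}\sum_{i=1}^n\Big[K_0^{(m)}\Big(\frac{x-X_i}h\Big)+\sum_{j=1}^N\frac{k_j}{w_j}K_0^{(m)}\Big(\frac{x+X_i/w_j}h\Big)\Big],\tag{7}$$

where

$$\sum_{j=1}^N(-w_j)^lk_j=1,\qquad l=0,\dots,s.\tag{8}$$

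They take $N=s+1$. We allow any $N$.

The variance of (7) is controlled by $U_0=\sum|k_j|w_j^{-1/2}$ and its bias by $U_1=\sum|k_j|w_j^s$. To balance the two, fix $y>0$ and consider

$$Q_y=\sum_{j=1}^N|k_j|\big(w_j^{-1}+y^{4s+4}w_j^{2s+1}\big)^{1/2}.$$

Considering the cases $y^2w_j\le1$ and $y^2w_j>1$ separately, one checks that

$$U_0\le Q_y,\qquad U_1\le y^{-2s-1}Q_y.\tag{9}$$

**Theorem 4** *The polynomial $w\mapsto\operatorname{Re}B_{2s+2}(iy\sqrt w)$ has $s+1$ distinct positive zeros $w_1^*<\dots<w_{s+1}^*$. For all $N$, $w_j$ and $k_j$ satisfying (8),*

$$Q_y\ge\tfrac12\big(B_{2s+2}(y)-B_{2s+2}(-y)\big).$$

*Equality holds if and only if $\{w_j\}=\{w_j^*\}$.*

The criterion $Q_y$ yields only an upper bound for the risk. The next theorem shows that its minimizer is also optimal for the risk itself, up to the stated factors. The comparison class is as follows.

**Assumption 2** (a) $K_0$ is even and $m$ times differentiable, $K_0^{(m)}$ is bounded, and $\int(1+|t|^s)|K_0^{(m)}(t)|\,dt<\infty$. (b) The equations (8) hold at least for $l\le s-1$. (c) $h=\lambda h_n$ with $\lambda>0$. (d) $K_0$, $N$, $w_j$, $k_j$ and $\lambda$ do not depend on $n$ or $x$.

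**Theorem 5** *There are absolute constants $c,C>0$ such that the following holds for all $0\le m<s$, with $P$ as in (4).*

(1) *Let $y=\tan\frac{(2m+1)\pi}{4s+4}$. In (7) take the nodes $w_j^*$, the coefficients determined by (8), the kernel $K$ from (1), and $h=y^2s^{-2/(2s+1)}h_n$. Then, for all $n$,*

$$\sup_{x\ge0}\sup_{f\in\mathcal F}E\big(\hat f_H^{(m)}(x)-f^{(m)}(x)\big)^2\le C(m+1)^6P^2\,r_n.\tag{10}$$

(2) *Under Assumption 1, every estimator (7) that satisfies Assumption 2 has*

$$\liminf_{n\to\infty}\frac1{r_n}\sup_{x\ge0}\sup_{f\in\mathcal F}E\big(\hat f_H^{(m)}(x)-f^{(m)}(x)\big)^2\ge c(m+1)^{-8}P^2.\tag{11}$$

*Remark 4* We have $1/(\pi(2m+1))\le A_m(\infty)\le1/2$ and

$$s^\rho\le(2m+1)^\rho\rho^{-\rho}\le4m+2.\tag{12}$$

By Theorems 1 and 2, the least value of the left side of (11) over all estimators therefore lies between constant multiples of $(m+1)^{-3}P$ and $(m+1)^5P$. In this sense reflection squares the cost of the boundary. For $m=0$ and large $s$, the constant is about $1/\pi$ in the interior, about $2s/\pi$ for the best estimator on $[0,\infty)$, and of order $s^2$ for the best reflection estimator.

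*Remark 5* For the choices $w_j=j$ and $w_j=1/j$ used by Mynbaev and Martins-Filho, Lagrange's formula gives $|k_j|=j\binom{s+2}{j+1}$ and $|k_j|=j^{s+1}\binom{s+2}{j+1}$, respectively. In both cases $U_0\ge2^s$. For the nodes of Theorem 5 with $m=0$, (9) and (19) below give $U_0<5$ for every $s$. When $s=2$ these nodes are approximately $2.21$, $13.9$ and $87.8$.

## 4 Estimation near edges and corners

Let $m=0$ and $d\ge1$. Let $\mathcal F_d$ consist of the continuous densities $f\le M$ on $[0,\infty)^d$ whose $(s-1)$th derivative in each variable is Lipschitz in that variable with constant $L$. Define $R_n(x)$ with $\mathcal F_d$ in place of $\mathcal F$. In this section

$$h_n=\Big(\frac M{nL^2}\Big)^{1/(2s+d)},\qquad r_n=\frac M{nh_n^d},\qquad \mathbf A(\xi)=\prod_{l=1}^dA_0(\xi_l),$$

and

$$\hat f(x)=\frac1{nh^d}\sum_{i=1}^n\prod_{l=1}^dG\Big(\frac{x_l}h,\frac{X_{il}}h\Big).$$

**Theorem 6** (1) *Put $D=sd^2(78s^5)^d$ and $h=D^{-1/(2s+d)}h_n$. For all $n$, $x\in[0,\infty)^d$ and $f\in\mathcal F_d$,*

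$$E\big(\hat f(x)-f(x)\big)^2\le\frac{s+1}sD^{d/(2s+d)}\mathbf A(x/h_n)\,r_n.$$

(2) *If $\mathcal F_d$ contains a density equal to $M$ on $[0,\delta]^d$, then*

$$\liminf_{n\to\infty}\inf_{x\in[0,\delta/2]^d}\frac{R_n(x)}{\mathbf A(x/h_n)\,r_n}\ge\frac s{s+1}(10s^{d+1})^{-d/(2s+d)}.$$

For fixed $d$, both factors are $1+O(\log s/s)$. In the sense of Remark 1, a face of codimension $k$ multiplies the minimax risk by $(2s)^k(1+o(1))$.

## 5 Summary and conclusions

We have bounded the minimax risk from above and below at every distance from a boundary. The bounds agree in the limit of high smoothness, for fixed $m$ and $d$. We have also determined the best risk attainable by Hestenes' reflection with an even kernel, up to absolute constants and powers of $m+1$, and given parameters that attain it.

We have not found the exact minimax constant for a fixed $s$, and for small $s$ the gap between (5) and (6) is substantial. The exact constant for reflection also remains open. Our estimators require $s$, $L$ and $M$, and they may take negative values.

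## Appendix: Proofs

We first record properties of the functions in (1). We have $|p_j|=1$, $p_j^{2s}=(-1)^{s+1}$ and $\operatorname{Re}p_j\ge\sin\frac\pi{2s}\ge1/s$.

By partial fractions, $b$ has Laplace transform $1/B(p)$. Hence $b^{(l)}(0)=0$ for $l\le s-2$, $b^{(s-1)}(0)=1$, and $\phi$ has Laplace transform

$$\hat\phi(p)=1-p^s/B(p).$$

Also $\phi^{(s)}=(-1)^sb$.

Likewise, $K$ has Fourier transform $1/(1+\nu^{2s})=|B(i\nu)|^{-2}$. It follows that $K\in C^{2s-2}(\mathbb R)$, that $K+(-1)^sK^{(2s)}=\delta_0$, and that

$$K(t)=\int_0^\infty b(t+r)b(r)\,dr\quad(t\ge0),\qquad(-1)^mK^{(2m)}(0)=\frac1{2\pi}\int_{\mathbb R}\frac{\nu^{2m}\,d\nu}{1+\nu^{2s}}=A_m(\infty).$$

From these formulas and (1) we obtain, for $l\le2s-1$,

$$\frac1{2s}\le A_m(\infty)\le\frac12,\quad\|b\|_2^2\le\frac12,\quad\|K^{(m)}\|_2^2\le\frac12,\quad\|K^{(l)}\|_\infty\le\frac12,\quad\|K^{(l)}\|_1\le s.\tag{13}$$

**Lemma 1** *Let $\xi\ge0$, $\psi=\psi_\xi$ and $A=A_m(\xi)$.*

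(a) *If $v^{(s-1)}$ is Lipschitz on $[0,\infty)$, or if $v\in W_2^s(0,\infty)$, then*

$$v^{(m)}(\xi)=\int_0^\infty\big(\psi v+\psi^{(s)}v^{(s)}\big)\,dt.$$

*Moreover, $A=\psi^{(m)}(\xi)=\|\psi\|_2^2+\|\psi^{(s)}\|_2^2$.*

(b) *$\|\psi^{(s)}\|_\infty^2\le sA$ and $\|\psi^{(s)}\|_1^2\le10s^4A$.*

(c) *If $m=0$, then $\|\psi\|_\infty^2\le sA$ and $\|\psi\|_1^2\le78s^5A$.*

*Proof* (a) Let $\xi>0$ and $0\le l\le s-1$. Integrating by parts $l$ times gives

$$K^{(s+l)}(\xi)=\int_0^\infty b^{(s+l)}(\xi+r)b(r)\,dr=(-1)^{l+1}\int_0^\infty\phi(\xi+r)b^{(l)}(r)\,dr.$$

The boundary terms vanish because they contain only $b(0),\dots,b^{(s-2)}(0)$. Since $\phi^{(s+l)}=(-1)^sb^{(l)}$, the two terms of $\partial_t^{s+l}G(\xi,0)$ cancel. Also $\phi+(-1)^s\phi^{(2s)}=0$. Thus

$$G(\xi,\cdot)+(-1)^s\partial_t^{2s}G(\xi,\cdot)=\delta_\xi,\qquad\partial_t^{s+l}G(\xi,0)=0\quad(0\le l\le s-1).\tag{14}$$

The derivatives of $G(\xi,\cdot)$ decay exponentially, and those of $v$ grow at most polynomially. So $s$ integrations by parts prove the identity for $m=0$.

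We may differentiate it $m$ times in $\xi$, because $s+m\le2s-1$ and $K^{(2s-2)}$ is Lipschitz. Continuity extends the result to $\xi=0$. The equality $\psi^{(m)}(\xi)=A$ follows from the definitions of $G$ and $A_m$. Taking $v=\psi$ gives the last equality. The extremal property stated after (3) then follows from the Cauchy–Schwarz inequality.

(b) We have

$$(-1)^s\psi^{(s)}(t)=K^{(m+s)}(\xi-t)+\int_0^\infty\phi^{(m)}(\xi+r)b(t+r)\,dr.$$

Put $A'=A_m(\infty)$ and $A''=\|\phi^{(m)}(\xi+\cdot)\|_2^2$, so that $A=A'+A''$. By (13),

$$\|\psi^{(s)}\|_\infty\le\sqrt{sA'/2}+\sqrt{A''/2}\le\sqrt{sA}.$$

Let $\varepsilon=1/(2s^2)$. Since $|p_j+i\nu|\ge1/s$,

$$|B(-\varepsilon+i\nu)|\ge(1-\varepsilon s)^s|B(i\nu)|\ge\tfrac12|B(i\nu)|.\tag{15}$$

Plancherel's theorem gives $\|e^{\varepsilon t}b\|_2\le2\|b\|_2\le\sqrt2$. Hence $\|b(t+\cdot)\|_2\le\sqrt2e^{-\varepsilon t}$, and

$$\|\psi^{(s)}\|_1\le s+\frac{\sqrt{2A''}}\varepsilon\le\sqrt{2s^3A'}+\sqrt{8s^4A''}\le\sqrt{10s^4A}.$$

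(c) By (a), $\psi(t)^2\le A_0(t)A\le A_0(0)A\le sA$.

For $p=-\varepsilon+i\nu$, (15) gives $|\hat\phi(p)|\le1+2(1+\varepsilon)^s<5$. If $|\nu|\ge2s$, then

$$|\hat\phi(p)|=\Big|1-\prod_j\Big(1-\frac{p_j}{p+p_j}\Big)\Big|\le\Big(1+\frac2{|\nu|}\Big)^s-1\le\frac{4s}{|\nu|}.$$

Therefore $\|e^{\varepsilon t}\phi\|_2^2\le58s/\pi\le19s$. As in (b),

$$\|\psi\|_1\le\sqrt{2s^3A'}+\sqrt{76s^5A''}\le\sqrt{78s^5A}.\qquad\square$$

*Proof of Theorem 1* We have $E\hat f^{(m)}(x)=h^{-m}\int_0^\infty\psi_{x/h}(t)f(ht)\,dt$. Lemma 1(a) with $v(t)=f(ht)$ gives the bias. The variance is at most $M\|\psi_{x/h}\|_2^2/(nh^{2m+1})$, and $\|\psi_{x/h}\|_2^2\le A_m(x/h)$.

Let $h=\eta h_n$. By Lemma 1(b), the mean squared error is at most

$$r_n\,\eta^{-2m-1}A_m(x/h)\,\big(1+10s^4\eta^{2s+1}\big).$$

Take $\eta^{2s+1}=1/(10s^5)$. Then $\eta<1$, so $A_m(x/h)\le A_m(x/h_n)$, and (5) follows. $\square$

The lower bounds use a common family of perturbations. Suppose Assumption 1 holds and fix $0<\kappa<1$. The class $\mathcal F$ is convex and contains a widely spread density that vanishes on $[0,\delta]$. It therefore contains a density $f_*$ equal to $\kappa M$ on $[0,\delta]$.

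Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ on $[0,3\delta/4]$ and $\chi=0$ on $[7\delta/8,\infty)$. Let $\chi_1$ be a smooth density supported in $(7\delta/8,\delta)$.

**Lemma 2** *Let $\tilde h\to0$ and $x\in[0,\delta/2]$. Let $v$, which may depend on $\tilde h$ and $x$, have a 1-Lipschitz derivative of order $s-1$. Suppose $|v^{(l)}(t)|\le C_1e^{-c_1|t-x/\tilde h|}$ for $l\le s$, with fixed $C_1,c_1>0$. Put*

$$u(z)=\kappa L\tilde h^s\Big[v(z/\tilde h)\chi(z)-\chi_1(z)\int_0^\infty v(r/\tilde h)\chi(r)\,dr\Big].$$

*Then, uniformly in $x$, $f_*+\alpha u\in\mathcal F$ for $|\alpha|\le1$ and small $\tilde h$, and*

$$u(z)=\kappa L\tilde h^s\big(v(z/\tilde h)+O(\tilde h)\big),\qquad\|u\|_2^2\le\kappa^2L^2\tilde h^{2s+1}\big(\|v\|_2^2+O(\tilde h)\big).$$

*Proof* The function $u$ is supported in $[0,\delta]$ and has integral zero. On $[0,3\delta/4]$ it equals $\kappa L\tilde h^sv(z/\tilde h)$, so $|u^{(s)}|\le\kappa L$ there. On the rest of $[0,\delta]$, $v(z/\tilde h)$ and its derivatives are exponentially small. The integral in the definition of $u$ is $O(\tilde h)$. So $u^{(s)}\to0$ uniformly on that part, and the two displayed estimates hold. Finally, $\|u\|_\infty\to0$, so $0\le f_*+\alpha u\le M$. $\square$

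*Proof of Theorem 2* Let $\tilde h=\eta h_n$ with $\eta^{2s+1}=10s^2$. Put $A=A_m(x/\tilde h)$ and $v=\psi_{x/\tilde h}/\sqrt{sA}$. Lemma 1(b), the bound $A\ge1/(2s)$ and the exponential decay of $K$ and $\phi$ show that Lemma 2 applies. Also $\|v\|_2^2\le1/s$ and $v^{(m)}(x/\tilde h)^2=A/s$.

The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk for estimating $\alpha$ from below by the reciprocal of the sum of the average sample information and the information of the prior. Apply it to the family $f_*+\alpha u$ with the prior density $\cos^2(\pi\alpha/2)$ on $[-1,1]$, whose information is $\pi^2$. The target is affine in $\alpha$ with slope $u^{(m)}(x)$. Hence, uniformly in $x$,

$$R_n(x)\ge\frac{u^{(m)}(x)^2}{n\|u\|_2^2/(\kappa M-\|u\|_\infty)+\pi^2}\ge\frac{\kappa^2r_n\eta^{2s-2m}A/s}{\eta^{2s+1}/s+\pi^2+o(1)}=\frac{\kappa^2r_n\,\eta^{-2m-1}A\cdot10s}{10s+\pi^2+o(1)}.$$

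Since $\eta>1$, we have $A\ge A_m(x/h_n)$. Use $\pi^2<10$ and let $\kappa\to1$. $\square$

*Proof of Theorem 3* (1) Write $\prod_j(1-p_jz)^{-1}=\sum_{l\ge0}c_lz^l$. Expanding $\hat\phi$ at infinity gives $\phi^{(l)}(0)=(-1)^lc_{l+1}$. Here $|c_l|\le s^l$ and

$$\phi(0)=c_1=\sum_jp_j=1/\sin\frac\pi{2s}=a\ge2s/\pi.$$

On bounded sets, $\log\prod_j(1-p_jz/a)^{-1}=z+O(1/s)$. So $c_l/a^l\to1/l!$, and $|c_l|/a^l\le(\pi/2)^l$. Therefore, locally uniformly,

$$\frac{\phi(t/a)}a\to\sum_{l\ge0}\frac{(-t)^l}{l!\,(l+1)!}=\frac{J_1(2\sqrt t)}{\sqrt t}.$$

By (3), $A_0(u/a)/a=1-\int_0^u(\phi(t/a)/a)^2dt$. The claim follows from the identity $(J_0^2+J_1^2)'(z)=-2J_1(z)^2/z$.

(2) Put $\Theta(p)=p^s/B(p)=1-\hat\phi(p)$. By the maximum principle, $|\Theta|\le1$ for $\operatorname{Re}p\ge0$.

Let $\varepsilon>0$. The function $2\operatorname{Re}\hat\phi(\varepsilon+i\nu)$ is the integrable Fourier transform of $e^{-\varepsilon|t|}\phi(|t|)$, so its integral is $2\pi\phi(0)=2\pi A_0(0)$. Moreover, $1-|\Theta|^2=2\operatorname{Re}\hat\phi-|\hat\phi|^2$. Integration by parts and Plancherel's theorem give

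$$\int_0^\infty2\varepsilon e^{-2\varepsilon\xi}A_0(\xi)\,d\xi=A_0(0)-\int_0^\infty e^{-2\varepsilon t}\phi^2\,dt=\frac1\pi\int_0^\infty\big(1-|\Theta(\varepsilon+i\nu)|^2\big)\,d\nu.\tag{16}$$

Take $\varepsilon=\lambda/s$ with $\lambda>0$ fixed. If $0<\nu<1$, then $|B(\varepsilon+i\nu)|\ge|B(i\nu)|\ge1$, so $\Theta(\varepsilon+i\nu)\to0$. If $\nu>1$, then

$$\log|\Theta(\varepsilon+i\nu)|^{-2}=\log(1+\nu^{-2s})+2\int_0^\varepsilon\sum_{j=1}^s\operatorname{Re}\Big(\frac1{t+i\nu+p_j}-\frac1{t+i\nu}\Big)dt.$$

The sum divided by $s$ is a Riemann sum, and the right side tends to $2\lambda\sigma(\nu)$, where

$$\sigma(\nu)=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{\cos\beta\,d\beta}{1+\nu^2+2\nu\sin\beta}=\frac1{\pi\nu}\log\frac{\nu+1}{\nu-1}.$$

For $\nu\ge2$, the same formula bounds $1-|\Theta|^2$ by $\nu^{-2}+2\lambda(1+\lambda)(\nu-1)^{-2}$. So dominated convergence applies in (16).

The function $\sigma$ decreases from $\infty$ to $0$ on $(1,\infty)$, and its inverse is $\Omega$. By Fubini's theorem,

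$$\int_0^\infty2\lambda e^{-2\lambda\tau}\pi A_0(s\tau)\,d\tau\to1+\int_1^\infty\big(1-e^{-2\lambda\sigma(\nu)}\big)d\nu=\int_0^\infty2\lambda e^{-2\lambda\tau}\Omega(\tau)\,d\tau.$$

By the continuity theorem for Laplace transforms (Feller 1971, Sect. XIII.1), the integrals of $\pi A_0(s\tau)$ over bounded intervals converge to those of $\Omega$. These functions are monotone and $\Omega$ is continuous, so the convergence is pointwise. Finally, $\pi A_0(\infty)\to1$. $\square$

*Proof of Theorem 4* Write $\mathcal B=B_{2s+2}$. Its zeros lie in the left half-plane, so $\arg\mathcal B(it)$ increases strictly from $0$ to $(s+1)\pi$ on $[0,\infty)$. It takes the value $(j-\frac12)\pi$ at exactly one point $t_j$ for each $j=1,\dots,s+1$. The zeros in the statement are thus $w_j^*=t_j^2/y^2$.

The function $q(w)=w^{-1/2}\operatorname{Im}\mathcal B(iy\sqrt w)$ is a polynomial of degree $s$, and $q(-1)=\frac12(\mathcal B(y)-\mathcal B(-y))$. For $w>0$,

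$$|q(w)|\le w^{-1/2}|\mathcal B(iy\sqrt w)|=\big(w^{-1}+y^{4s+4}w^{2s+1}\big)^{1/2},$$

with equality exactly at the points $w_j^*$. By (8), $q(-1)=\sum_jk_jq(w_j)\le Q_y$. Equality forces every $w_j$ to be one of the points $w_i^*$.

On these $s+1$ nodes, (8) has the unique solution

$$k_j=\prod_{i\ne j}\frac{1+w_i^*}{w_i^*-w_j^*}.$$

This number is nonzero and has the sign $(-1)^{j-1}$, which is also the sign of $q(w_j^*)$. So all the nodes are needed, and they give equality. $\square$

The next lemma converts a risk bound for a linear estimator into conditions on its kernel.

**Lemma 3** *Suppose Assumption 1 holds and $x\in[0,\delta/2]$. Consider the estimator $(nh_n^{m+1})^{-1}\sum_iT_n((X_i-x)/h_n)$ of $f^{(m)}(x)$, where $T_n=0$ on $(-\infty,-x/h_n)$. Suppose $T_n\to T$ in $L_1(\mathbb R)$ and $L_2(\mathbb R)$, and $\int|t|^s|T|\,dt<\infty$. Let $\mathcal R$ be at least the lower limit of its maximal risk over $\mathcal F$ divided by $r_n$. Then*

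$$\|T\|_2^2+\Big|\int_{\mathbb R}Tv\,dt-v^{(m)}(0)\Big|^2\le\mathcal R$$

*for every complex function $v$ on $\mathbb R$ such that $v^{(s-1)}$ is 1-Lipschitz.*

*Proof* Assume $\mathcal R<\infty$ and put $\Lambda(v)=\int Tv\,dt-v^{(m)}(0)$. First let $v\in C_c^\infty(\mathbb R)$ be real. Apply Lemma 2 with $\tilde h=h_n$ to $v(\cdot-x/h_n)$.

Under the two densities $f_*\pm u$, the biases differ by $2\kappa r_n^{1/2}(\Lambda(v)+o(1))$. Both variances are at least $r_n(\kappa\|T\|_2^2+o(1))$, since both densities are $\kappa M+o(1)$ on $[0,\delta]$. Take the larger of the two risks and let $\kappa\to1$. This proves the claim for such $v$. By homogeneity,

$$|\Lambda(v)|^2\le(\mathcal R-\|T\|_2^2)\,\|v^{(s)}\|_\infty^2.$$

Next suppose only that $v^{(s)}\in C_c^\infty(\mathbb R)$. Then $v$ is a polynomial of degree less than $s$ near each of $\pm\infty$. Multiplying $v$ by a smooth cutoff at scale $r$ increases $\|v^{(s)}\|_\infty$ by at most $O(1/r)$. As $r\to\infty$, the inequality passes to $v$.

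For general real $v$, approximate $v^{(s)}$ almost everywhere by functions in $C_c^\infty$ bounded by one. Keep the derivatives of lower order at zero fixed. The resulting functions are uniformly $O(1+|t|^s)$, so dominated convergence applies. For complex $v$, multiply by a constant of modulus one that makes $\Lambda(v)$ real, and take the real part. $\square$

*Proof of Theorem 5* For $W\ge s$ define

$$I(W)=2\int_0^{m+1/2}\log\cot\frac{\pi u}{2W}\,du.$$

We first show that, with an absolute constant $C_2$,

$$|I(s)-\log P|\le C_2,\qquad I(s)\le I(s+\tfrac12)\le I(s+1)\le I(s)+2\log(2m+2).\tag{17}$$

Let $\ell(u)=\log\cot(\pi u/2s)$. Then

$$I(s)-\log P=\Big(2\int_0^{1/2}\ell\,du-\log2s\Big)+2\sum_{j=1}^m\Big(\int_{j-1/2}^{j+1/2}\ell\,du-\ell(j)\Big).$$

The first term is bounded because $\beta\cot\beta\in[\pi/4,1]$ on $(0,\pi/4]$. The sum is bounded because $|\ell''(u)|\le(\pi^2/4)\min(u,s-u)^{-2}$.

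Next, the inequality $\sin\pi t\ge\pi t(1-t)$ on $[0,1]$ gives

$$0\le I'(W)=2\int_0^{m+1/2}\frac{\pi u/W^2}{\sin(\pi u/W)}\,du\le2\log\frac W{W-m-1/2}\le2\log(2m+2).$$

This proves (17).

**Part (1).** Let $g$ be Hestenes' extension of $f$. By (8), $U_1\ge1$ and $g^{(s-1)}$ is Lipschitz on $\mathbb R$ with constant $U_1L$. A change of variables gives

$$E\hat f_H^{(m)}(x)=h^{-m}\int_{\mathbb R}K^{(m)}(t)g(x-ht)\,dt.$$

Since $K+(-1)^sK^{(2s)}=\delta_0$, the bias equals

$$(-1)^{s+1}h^{s-m}\int_{\mathbb R}K^{(m+s)}(t)g^{(s)}(x-ht)\,dt.$$

By (13), its absolute value is at most $sU_1Lh^{s-m}$. By Minkowski's inequality and (13), the variance is at most $M(1+U_0)^2/(2nh^{2m+1})$.

With $\mathcal B=B_{2s+2}$, Theorem 4 gives $Q_y\le\mathcal B(y)$, and $\mathcal B(y)\ge1$. Put $\lambda=y^2s^{-2/(2s+1)}$. By (9), the risk divided by $r_n$ is at most

$$\mathcal B(y)^2\lambda^{-2m-1}\big(2+s^2y^{-4s-2}\lambda^{2s+1}\big)=3s^{2\rho}\big(\mathcal B(y)y^{-2m-1}\big)^2.\tag{18}$$

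The function $\log|\mathcal B|$ is the Poisson integral of its boundary values in the right half-plane. These satisfy $\log|\mathcal B(it)|\le\frac12\log2+(2s+2)\log^+|t|$. Therefore

$$\log\mathcal B(y)\le\frac{\log2}2+\frac{4s+4}\pi\int_1^\infty\frac{y\log t}{y^2+t^2}\,dt=\frac{\log2}2+\frac{4s+4}\pi\int_0^y\frac{\arctan t}t\,dt.\tag{19}$$

With $\beta=\arctan y=(2m+1)\pi/(4s+4)$, the last integral equals $\beta\log y+\int_0^\beta\log\cot t\,dt$. Hence

$$\mathcal B(y)y^{-2m-1}\le\sqrt2\,e^{I(s+1)}.$$

Combining this with (12), (17) and (18) proves (10).

**Part (2).** Let $\mathcal R$ be the left side of (11), and assume it is finite. After rescaling $K_0$ we may take $h=h_n$.

*Step 1: two kernels.* Put $T_\infty(t)=K_0^{(m)}(-t)$, so that $T_\infty(-t)=(-1)^mT_\infty(t)$. At $x=\delta/2$, the arguments of the reflected terms in (7) are at least $\delta/(2h_n)$. Their kernels therefore tend to zero in $L_1$ and $L_2$, and Lemma 3 applies with $T=T_\infty$. At $x=0$ it applies with

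$$T_0(t)=T_\infty(t)+(-1)^m\sum_j\frac{k_j}{w_j}T_\infty(t/w_j)\quad(t\ge0),\qquad T_0(t)=0\quad(t<0).$$

Write $\widetilde T(z)=\int_0^\infty t^zT(t)\,dt$ and $k(z)=\sum_jk_jw_j^z$, and set

$$F(z)=(-1)^m\big(\widetilde T_0(z)-\widetilde T_\infty(z)\big)=k(z)\,\widetilde T_\infty(z).$$

By Assumption 2(a), $F$ is analytic in the strip $S=\{-\frac12<\operatorname{Re}z<s\}$, and it is bounded and continuous on the closure of $S$.

*Step 2: the boundary values of $F$.* By Lemma 3, $T_0-T_\infty$ has norm at most $2\sqrt{\mathcal R}$ in $L_2(0,\infty)$. Plancherel's theorem for the Mellin transform gives

$$\int_{\mathbb R}|F(-\tfrac12+i\tau)|^2\,d\tau\le8\pi\mathcal R.\tag{20}$$

For $z=s+i\tau$, the function $v(t)=(\operatorname{sgn}t)^m|t|^z$ satisfies $v^{(m)}(0)=0$ and

$$|v^{(s)}|=\Pi(\tau):=\prod_{l=1}^s|l+i\tau|.$$

Lemma 3 bounds both $|\widetilde T_0(z)|$ and $2|\widetilde T_\infty(z)|$ by $\sqrt{\mathcal R}\,\Pi(\tau)$. Thus

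$$|F(s+i\tau)|\le2\sqrt{\mathcal R}\,\Pi(\tau).\tag{21}$$

*Step 3: the zeros of $F$.* Lemma 3 applies to every multiple of $t^l$ with $0\le l\le s-1$. So $\int_{\mathbb R}t^lT_\infty\,dt$ equals $m!$ for $l=m$ and is zero otherwise. By parity, $\widetilde T_\infty(m)=m!/2$, and $\widetilde T_\infty$ vanishes at every other integer in $[0,s-1]$ with the parity of $m$.

By Assumption 2(b), $k(l)=(-1)^l$ for $0\le l\le s-1$. Hence $k$ has a zero in each interval $(l-1,l)$, $1\le l\le s-1$. Also $|F(m)|=m!/2$.

Put $W=s+\frac12$. The Green function of $S$ with pole at $m$ is given at real points by

$$\gamma(\zeta)=\log\left|\frac{\sin\frac{\pi(\zeta+m+1)}{2W}}{\sin\frac{\pi(\zeta-m)}{2W}}\right|,\qquad-\tfrac12<\zeta<s.$$

Extend it by zero to the other real $\zeta$. It increases to the left of $m$ and decreases to the right of $m$. Shifting the variable in the numerator and in the denominator gives $\int_{\mathbb R}\gamma\,d\zeta=I(W)$. Comparison with the half-plane $\operatorname{Re}z>-\frac12$ gives

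$$\gamma(\zeta)\le\log\frac{2m+3}{|\zeta-m|}\qquad\text{for }|\zeta-m|\le2.$$

By monotonicity, the sum of $\gamma$ over the zeros of $k$ just found is at least $\int_{|\zeta-m|\ge1}\gamma\,d\zeta$. The sum over the zeros of $\widetilde T_\infty$ just found is at least $\frac12\int_{|\zeta-m|\ge2}\gamma\,d\zeta$. The total $\Sigma$ of the two sums therefore satisfies

$$\Sigma\ge\tfrac32I(W)-4\log(2m+3)-3.\tag{22}$$

*Step 4: the Poisson–Jensen inequality.* Let $\mu$ be the harmonic measure of $S$ at $m$, and write $\tau=\operatorname{Im}z$. Since $F$ is bounded, the Poisson–Jensen inequality (see Ransford 1995, Sect. 4.5) gives

$$\log(m!/2)+\Sigma\le\int\log|F|\,d\mu.$$

The function $\log|\Gamma(z+1)|$ is harmonic in $S$ and is $O(1+|\tau|)$, so

$$\log m!=\int\log|\Gamma(z+1)|\,d\mu.$$

On the left side of $S$,

$$|\Gamma(z+1)|^2=\pi/\cosh\pi\tau\ge e^{-\pi|\tau|}.$$

On the right side,

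$$|\Gamma(z+1)|^2=\Pi(\tau)^2\,\pi\tau/\sinh\pi\tau\ge\Pi(\tau)^2e^{-\pi|\tau|}.$$

Let $Y=|F|$ on the left side and $Y=|F|/\Pi$ on the right side. Subtracting the formula for $\log m!$ from the Poisson–Jensen inequality yields

$$\Sigma-\log2\le\int\log Y\,d\mu+\frac\pi2\int|\tau|\,d\mu.\tag{23}$$

The subharmonic function $|\operatorname{Im}z|$ vanishes at $m$, and its Riesz measure is $d\zeta/\pi$ on the real axis. Its Riesz decomposition in $S$ therefore gives

$$\pi\int|\tau|\,d\mu=\int_{\mathbb R}\gamma\,d\zeta=I(W).$$

On the left side of $S$, the density of $\mu$ is at most the Poisson kernel of the half-plane $\operatorname{Re}z>-\frac12$, and hence at most one. By Jensen's inequality, (20) and (21),

$$\int\log Y\,d\mu\le\tfrac12\log\int Y^2d\mu\le\tfrac12\log\big((8\pi+4)\mathcal R\big).$$

Substituting these two facts and (22) into (23) gives

$$\tfrac12\log\big((8\pi+4)\mathcal R\big)\ge I(W)-4\log(2m+3)-3-\log2.$$

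By (17), $I(W)\ge\log P-C_2$. This proves (11). $\square$

*Proof of Theorem 6* (1) Write $\psi_l=\psi_{x_l/h}$. By Lemma 1(a), the variance is at most $M\mathbf A(x/h)/(nh^d)$.

Let $\mathcal G_l$ denote smoothing with the kernel $G$ and bandwidth $h$ in the $l$th variable. Then

$$E\hat f-f=\sum_{l=1}^d\mathcal G_1\cdots\mathcal G_{l-1}(\mathcal G_lf-f).$$

By Lemma 1(a), the absolute bias at $x$ is at most

$$Lh^s\sum_{l=1}^d\|\psi_l^{(s)}\|_1\prod_{i<l}\|\psi_i\|_1.$$

By Lemma 1(b), (c) and (13), each of the numbers $1$, $\|\psi_l\|_1^2$ and $\|\psi_l^{(s)}\|_1^2$ is at most $78s^5A_0(x_l/h)$. So the squared bias is at most $L^2h^{2s}(D/s)\mathbf A(x/h)$. The choice of $h$ and the monotonicity of $A_0$ give the claim.

(2) Let $\tilde h=\eta h_n$ with $\eta^{2s+d}=10s^{d+1}$. Put $\mathbf A=\mathbf A(x/\tilde h)$ and

$$v(t)=(s^d\mathbf A)^{-1/2}\prod_{l=1}^d\psi_{x_l/\tilde h}(t_l).$$

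By Lemma 1, $|\partial_l^sv|\le1$ for each $l$, $\|v\|_2^2\le s^{-d}$, and $v(x/\tilde h)^2=\mathbf A/s^d$.

Construct $f_*$ and $u$ as for Lemma 2, with $\chi$ and $\chi_1$ replaced by their tensor products. Outside $[0,3\delta/4]^d$, $v(z/\tilde h)$ and its derivatives are exponentially small. The integral that corrects the mass is $O(\tilde h^d)$. So $f_*+\alpha u\in\mathcal F_d$ for $|\alpha|\le1$ and large $n$, and

$$\|u\|_2^2\le\kappa^2L^2\tilde h^{2s+d}\big(s^{-d}+o(1)\big)$$

uniformly in $x$. The van Trees inequality gives

$$R_n(x)\ge\frac{\kappa^2r_n\eta^{2s}\mathbf A/s^d}{\eta^{2s+d}/s^d+\pi^2+o(1)}=\frac{\kappa^2r_n\eta^{-d}\mathbf A\cdot10s}{10s+\pi^2+o(1)}.$$

Since $\mathbf A\ge\mathbf A(x/h_n)$, the claim follows as $\kappa\to1$. $\square$
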